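\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{\textbf{Rescaling One Coordinate Can Destroy the Norm Convergence of Dynamic String-Averaging Projection Methods}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic string-averaging projection (DSAP) methods, with bounded string lengths and with weights bounded away from zero, converge in norm on consistent, boundedly regular families of convex sets. This hypothesis is unaffected by passing to an equivalent inner product. We show that no hypothesis with such an invariance characterizes norm convergence. Given two equivalent, non-proportional inner products on an infinite-dimensional real Hilbert space, we construct a closed subspace and a closed convex cone with the following property. If the projections are taken in the first inner product, then all these methods converge in norm from every starting point, even under bounded perturbations. If they are taken in the second, then each method fails to converge in norm from a ball of starting points. The two inner products may be arbitrarily close and may agree on a hyperplane. When a single coordinate is given a weight $\kappa>0$, any interval can be prescribed as the set of those $\kappa$ for which convergence fails. In finite dimensions the limit is continuous in $\kappa$, but has no dimension-free modulus of continuity.
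\end{abstract}

\bigskip

\textbf{2020 Mathematics Subject Classification (MSC)}: 47H09, 47J25, 65K10, 90C25

\section{Introduction\label{sect:intro}}

The subject of this paper is the \textit{convex feasibility problem} (CFP) in a real Hilbert space $H$. Its data are closed convex sets $C_1,C_2,\dots,C_m\subseteq H$ whose intersection
\begin{equation}
C:=\cap_{i=1}^{m}C_i
\end{equation}
is nonempty, and the task is to locate a point of $C$. The \textit{string-averaging projection} methods of \cite{ceh01} do this by projecting successively along several strings of sets and averaging the end-points. Censor and Zaslavski \cite{cz13} let the strings and the weights change at every iteration. They proved that the resulting \textit{dynamic string-averaging projection} (DSAP) \textit{methods} converge in norm, also under bounded perturbations, provided that the family of sets is boundedly regular. Rates of convergence were obtained in \cite{brz18}, and more general operators and controls are treated in \cite{bc26}.

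Some hypothesis on the sets is needed. Hundal \cite{hundal} found a hyperplane and a cone for which alternating projections do not converge in norm. His example was simplified in \cite{mr03,kopecka,bt26} and carried over to averaged projections and to string-averaging in \cite{bmr04}. Bounded regularity, on the other hand, is not necessary. Cyclic projections converge in norm for arbitrary closed subspaces \cite{halperin}, for symmetric sets \cite{bbr78} and for quasi-symmetric sets \cite{bk24}. One would therefore like to weaken the hypothesis of \cite{cz13} until it becomes necessary as well as sufficient.

The CFP itself involves only the linear and the topological structure of $H$. So does the notion of norm convergence, and so does each of the hypotheses just mentioned. The inner product enters only when projections are computed, and it is often a matter of choice, as in methods that use diagonally scaled oblique projections \cite{ce02}. This leads to the question that we answer here: can the choice of an equivalent inner product decide whether DSAP methods converge in norm?

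We show that it can, for \textit{every} pair of equivalent, non-proportional inner products on an infinite-dimensional space. For each such pair there are two cones on which all DSAP methods converge for one inner product and none of them is convergent for the other (Theorem \ref{thm:main}). Here, as in \cite{cz13}, string lengths are bounded and weights are bounded away from zero. Consequently, the convergence theorem of \cite{cz13} cannot be improved to a characterization by any condition that is invariant under linear automorphisms of $H$.

The case of two inner products that differ in a single coordinate deserves attention. A weakly convergent sequence converges in that coordinate, and on the remaining coordinates the two inner products coincide. One might expect such a change to be irrelevant to norm convergence. Nevertheless, there are two cones for which convergence fails for exactly one value of the weight of that coordinate. There are two others for which convergence holds in the original inner product and fails after any increase of the weight, however small (Theorem \ref{thm:rank}).

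The closest earlier works are the counterexamples cited above. Each of them works in one fixed inner product, and we are not aware of an earlier example in which norm convergence changes with the inner product. We borrow several devices from this literature. A convex function assembled from pieces of rapidly decreasing size goes back to Baillon \cite{baillon}. Cones generated by a curve, and the pairing of an epigraph with a hyperplane, are familiar from \cite{hundal,mr03,kopecka,bt26}. The curve that we use is self-contracted in the sense of \cite{dls10}, and our comparison of the iterates with it is modeled on estimates for Moreau's sweeping process \cite{moreau}. The new ingredient is an infinite sequence of small excursions of the curve along one fixed direction. Their sizes tend to zero but are not square-summable. Each excursion tests the inner product, and each failed test uses up a part of the finite sum of squared steps that is available to the method.

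Section \ref{sect:method} fixes the notation. In Section \ref{sect:analysis} we state the main theorem and relate DSAP sequences to nested sequences of cones. The cones are constructed, and the theorem is proved, in Section \ref{sect:cones}. Section \ref{sect:perturb} deals with one-parameter perturbations of the inner product and with the finite-dimensional case.

\section{The DSAP method with an equivalent inner product\label{sect:method}}

Let $\ip{\cdot}{\cdot}_0$, $\|\cdot\|_0$ and $d_0$ denote the original inner product, norm and distance of $H$. An inner product $\ip{\cdot}{\cdot}$ on $H$ is \textit{equivalent} if, for some $\Lambda\geq1$, its norm satisfies
\begin{equation}
\Lambda^{-1}\|x\|_0\leq\|x\|\leq\Lambda\|x\|_0\text{ for all }x\in H.\label{eq:Lambda}
\end{equation}
Symbols without a subscript refer to the equivalent inner product in which the method is run. In particular, $d$ is its distance and $P_i$ is its nearest point projection onto $C_i$. We put
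\begin{equation}
D(x):=\max_{1\leq i\leq m}d(x,C_i).
\end{equation}

We recall the scheme of \cite{cz13}. An \textit{index vector}, or \textit{string}, is a vector $t=(t_1,\dots,t_q)$ with $q\geq1$ and with entries in $\{1,\dots,m\}$. Its length is $q$ and its operator is $P[t]:=P_{t_q}\cdots P_{t_1}$. For $\Delta\in(0,1/m)$ and an integer $\bar q\geq m$, let $\mathcal{M}_\ast(\Delta,\bar q)$ consist of the pairs $(\Omega,w)$ such that

(i) $\Omega$ is a finite set of strings of length at most $\bar q$, and every index $1,\dots,m$ occurs in one of them;

(ii) $w:\Omega\rightarrow[\Delta,1]$ satisfies $\sum_{t\in\Omega}w(t)=1$.

\noindent The operator $P_{\Omega,w}:=\sum_{t\in\Omega}w(t)P[t]$ is nonexpansive and fixes the points of $C$. A \textit{schedule} is a sequence $\{(\Omega_k,w_k)\}_{k=0}^\infty$ contained in some $\mathcal{M}_\ast(\Delta,\bar q)$. Cyclic projections and simultaneous projections with fixed positive weights correspond to constant schedules.

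\begin{algorithm}
\label{alg:dsap}\textbf{The DSAP method of \cite{cz13}}

\textbf{Initialization}: choose a schedule and a point $x^0\in H$.

\textbf{Iterative step}: for $k\geq0$ set
\begin{equation}
x^{k+1}=P_{\Omega_k,w_k}(x^k).\label{eq:dsap}
\end{equation}
\end{algorithm}

A sequence produced in this way is called a \textit{DSAP sequence}. A \textit{perturbed DSAP sequence} satisfies instead
\begin{equation}
x^{k+1}=P_{\Omega_k,w_k}(x^k+\beta_kv^k),\label{eq:perturbed}
\end{equation}
where the perturbations are \textit{bounded} in the sense that $\beta_k\geq0$, $\sum_k\beta_k<\infty$ and $\sup_k\|v^k\|<\infty$.

\begin{definition}
\label{def:types}Fix a family $\{C_i\}_{i=1}^m$ and an equivalent inner product.

(i) The family is of \texttt{convergent type} if every perturbed DSAP sequence, for every schedule and every starting point, converges in norm to a point of $C$.

(ii) The family is of \texttt{divergent type} if for every $\Delta$ and $\bar q$ there is a ball of positive radius such that no DSAP sequence which starts in this ball and has its schedule in $\mathcal{M}_\ast(\Delta,\bar q)$ converges in norm.
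\end{definition}

The hypothesis used in \cite{cz13} is bounded regularity \cite{bb96}.

\begin{condition}
\label{cond:reg}There is a positive function $\delta(\varepsilon,M)$ of $\varepsilon,M>0$ such that $\|x\|\leq M$ and $D(x)\leq\delta(\varepsilon,M)$ imply $d(x,C)\leq\varepsilon$.
\end{condition}

\begin{theorem}
\label{thm:cz}\cite[Proposition 5, Theorems 7 and 12]{cz13} Under Condition \ref{cond:reg}, which always holds if $\dim H<\infty$, the family is of convergent type. Moreover, DSAP sequences with $\|x^0\|\leq M$ satisfy $\|x^k-\lim_lx^l\|\leq\varepsilon$ for all $k\geq k_0$, where $k_0$ depends only on $\varepsilon$, $M$, $\Delta$, $\bar q$, the function $\delta$ and an upper bound for $d(0,C)$.
\end{theorem}

By (\ref{eq:Lambda}), Condition \ref{cond:reg} holds for all equivalent inner products as soon as it holds for one of them.

\section{Convergence and divergence analysis\label{sect:analysis}}

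Proportional inner products have the same projections. Our main theorem says that in no other case does norm convergence automatically pass from one inner product to another.

\begin{theorem}
\label{thm:main}Let $H$ be infinite-dimensional, let $m\geq2$, and let $\ip{\cdot}{\cdot}$ be an equivalent inner product which is not a multiple of $\ip{\cdot}{\cdot}_0$. Then there are a closed subspace $C_1$ and a closed convex cone $C_2$ with $C_1\cap C_2=\{0\}$ such that, with $C_i:=C_1$ for $3\leq i\leq m$,

(i) the family $\{C_i\}_{i=1}^m$ is of convergent type for $\ip{\cdot}{\cdot}$;

(ii) the family $\{C_i\}_{i=1}^m$ is of divergent type for $\ip{\cdot}{\cdot}_0$.
\end{theorem}

The roles of the two inner products can of course be interchanged. The proof is completed in Section \ref{sect:cones}, and the three lemmas of the present section prepare for it.

Let $\phi[t](x)$ be the sum of the squared lengths of the successive projection steps that lead from $x$ to $P[t](x)$. The first lemma is a version of \cite[Lemmas 8 and 9]{cz13} in which the test point need not belong to $C$; compare also \cite[Lemma 8]{brz18}.

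\begin{lemma}
\label{lem:step}Let $(\Omega,w)\in\mathcal{M}_\ast(\Delta,\bar q)$, let $x,y\in H$, and put $E:=\sum_{t\in\Omega}w(t)\phi[t](x)$. Then $D(x)^2\leq\bar qE/\Delta$ and
\begin{equation}
\|P_{\Omega,w}(x)-y\|^2\leq\|x-y\|^2-E+2D(y)(\bar qE)^{1/2}.\label{eq:step}
\end{equation}
\end{lemma}

\begin{proof}
The total length of the steps along a string $t\in\Omega$ is at most $(\bar q\phi[t](x))^{1/2}$. Every $C_i$ is visited by some string, and $\phi[t](x)\leq E/\Delta$. This gives the first assertion.

For $x':=P_i(x)$ we have $\ip{x-x'}{P_i(y)-x'}\leq0$, and hence
\begin{align*}
\|x'-y\|^2&=\|x-y\|^2-\|x-x'\|^2+2\ip{x-x'}{y-x'}\\
&\leq\|x-y\|^2-\|x-x'\|^2+2D(y)\|x-x'\|.
\end{align*}
Summation along a string yields
\[
\|P[t](x)-y\|^2\leq\|x-y\|^2-\phi[t](x)+2D(y)(\bar q\phi[t](x))^{1/2}.
\]
Averaging over $t$ gives (\ref{eq:step}), because the squared norm is convex and the square root is concave.
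\end{proof}

The right-hand side of (\ref{eq:step}) is at most $\|x-y\|^2+\bar qD(y)^2$. Thus every DSAP sequence satisfies
\begin{equation}
\|x^l-y\|^2\leq\|x^k-y\|^2+\bar q(l-k)D(y)^2\text{ for all }y\in H\text{ and }k\leq l.\label{eq:slow}
\end{equation}
If $0\in C$, then Lemma \ref{lem:step} with $y=0$ shows that $\|x^k\|$ is nonincreasing and that
\begin{equation}
\sum_{k=0}^\infty D(x^k)^2\leq\frac{\bar q}{\Delta}\|x^0\|^2.\label{eq:energy}
\end{equation}

We now encode a nested sequence of cones in two sets. Let $X$ be a closed subspace of $H$, let $f$ be a unit vector orthogonal to $X$ for $\ip{\cdot}{\cdot}_0$, and let $X\supseteq K_1\supseteq K_2\supseteq\cdots$ be closed convex cones. Define
\begin{equation}
\lambda_n:=2^{-n^2},\qquad\tau_n:=4^{n^2+n},\qquad g(x):=\sum_{n=1}^\infty\lambda_nd_0(x,K_n).\label{eq:g}
\end{equation}
The function $g$ is sublinear on $H$ and $1$-Lipschitz for $\|\cdot\|_0$. Put
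\begin{equation}
C_2:=\{x+rf\mid x\in X,\ r\geq g(x)\},\qquad C_i:=X\text{ for }i\neq2.\label{eq:sets}
\end{equation}
These sets are closed convex cones, and $C=\cap_nK_n$.

In the rest of this section $L$ stands for a positive constant, not necessarily the same at each occurrence, that depends only on $\Delta$, $\bar q$ and $\Lambda$. In particular, it does not depend on the cones $K_n$. We have
\begin{equation}
g(x)\leq LD(x)\text{ for }x\in H,\qquad D(y)\leq Lg(y)\text{ for }y\in X.\label{eq:gD}
\end{equation}
The second inequality holds because $y+g(y)f\in C_2$. For the first, let $\bar x$ be the $\ip{\cdot}{\cdot}_0$-projection of $x$ onto $X$. The function $x\mapsto g(\bar x)-\ip{x}{f}_0$ is $2$-Lipschitz for $\|\cdot\|_0$ and nonpositive on $C_2$, so it is bounded above by $2d_0(x,C_2)$. Both $g(x)-g(\bar x)$ and $\ip{x}{f}_0$ are at most $d_0(x,X)$. Hence $g(x)\leq2d_0(x,C_1)+2d_0(x,C_2)$.

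The next lemma says that a DSAP sequence passes through the cones $K_n$ one after another, whatever its schedule and whatever the inner product.

\begin{lemma}
\label{lem:chain}Let $\{x^k\}_{k=0}^\infty$ be a DSAP sequence for the sets (\ref{eq:sets}) with $\|x^0\|\leq1$. Then
\begin{equation}
\|x^l-y\|^2\leq\|x^k-y\|^2+L4^{-n}\|y\|^2\text{ for }y\in K_n,\ 0\leq k\leq l\leq\tau_n.\label{eq:fejer}
\end{equation}
Moreover, there are indices $k_1<k_2<\cdots$ with $k_n\leq\tau_n$ such that the points $z_n:=x^{k_n}$ satisfy
\begin{equation}
\sum_{n=1}^\infty d(z_n,K_{n+1})^2\leq L.\label{eq:gaps}
\end{equation}
\end{lemma}

\begin{proof}
If $y\in K_n$, then $g(y)\leq2\lambda_{n+1}\|y\|_0$. Since $\tau_n\lambda_{n+1}^2=4^{-n-1}$, inequality (\ref{eq:fejer}) follows from (\ref{eq:slow}) and (\ref{eq:gD}).

By (\ref{eq:energy}) there is an integer $k_n\in(\tau_n/4,\tau_n/2]$ for which $D(z_n)\leq L\tau_n^{-1/2}=L\lambda_n2^{-n}$. Then (\ref{eq:g}) and (\ref{eq:gD}) give
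\begin{equation}
d(z_n,K_n)\leq L2^{-n}.\label{eq:near}
\end{equation}
Fix $n$, write $\rho:=d(z_n,K_{n+1})$, and let $y$ be the projection of $z_n$ onto $K_n$. We have $\|y\|\leq1$, and by (\ref{eq:near}),
\[
g(y)\leq\lambda_{n+1}d_0(y,K_{n+1})+2\lambda_{n+2}\|y\|_0\leq L\lambda_{n+1}(\rho+2^{-n}).
\]
From (\ref{eq:slow}), (\ref{eq:gD}) and (\ref{eq:near}) we obtain a constant $L_1\geq1$, of the same kind as $L$, such that
\begin{equation}
\|x^{k_n+l}-z_n\|\leq L_1\left(2^{-n}+l^{1/2}\lambda_{n+1}(\rho+2^{-n})\right)\text{ for all }l\geq0.\label{eq:stay}
\end{equation}

Suppose that $\rho\geq8L_12^{-n}$, and let $0\leq l\leq(8L_1\lambda_{n+1})^{-2}$. The right-hand side of (\ref{eq:stay}) is then at most $\rho/2$. Hence $d(x^{k_n+l},K_{n+1})\geq\rho/2$, and so $D(x^{k_n+l})\geq\lambda_{n+1}\rho/L$ by (\ref{eq:gD}). There are at least $(8L_1\lambda_{n+1})^{-2}$ such integers $l$, and each of them satisfies
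\[
k_n+l\leq\tau_n/2+\lambda_{n+1}^{-2}<\tau_{n+1}/4<k_{n+1}.
\]
Therefore, whether or not $\rho\geq8L_12^{-n}$,
\[
\rho^2\leq L4^{-n}+L\sum_{k_n\leq k<k_{n+1}}D(x^k)^2.
\]
Summing over $n$ and using (\ref{eq:energy}) proves (\ref{eq:gaps}).
\end{proof}

\begin{lemma}
\label{lem:follow}Let $N\geq1$. Suppose that the points $y_n\in K_n$, $n\geq N$, satisfy $\|y_n\|=1$ and
\begin{equation}
\ip{y_{n+1}-y_n}{u}\geq0\text{ for all }u\in K_{n+1}.\label{eq:dual}
\end{equation}
If $x^0=y_N$, then the points $z_n$ of Lemma \ref{lem:chain} satisfy, for all $n\geq N$,
\begin{equation}
\|z_n-y_n\|^2\leq L4^{-N}+L\Big(\sum_{l=N}^\infty\|y_{l+1}-y_l\|^2\Big)^{1/2}.\label{eq:follow}
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{eq:fejer}) we have $\|z_N-y_N\|^2\leq L4^{-N}$ and
\[
\|z_{n+1}-y_{n+1}\|^2\leq\|z_n-y_{n+1}\|^2+L4^{-n}.
\]
Since $\|y_{n+1}\|=\|y_n\|$, condition (\ref{eq:dual}) gives
\begin{align*}
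\|z_n-y_{n+1}\|^2-\|z_n-y_n\|^2&=-2\ip{y_{n+1}-y_n}{z_n}\\
&\leq2\|y_{n+1}-y_n\|\,d(z_n,K_{n+1}).
\end{align*}
It remains to add these inequalities and to apply the Cauchy--Schwarz inequality and (\ref{eq:gaps}).
\end{proof}

\section{Cones that detect the inner product\label{sect:cones}}

Let the vectors $f$, $e$ and $a_j,b_j,c_j$, $j\geq1$, form an orthonormal system for $\ip{\cdot}{\cdot}_0$. Let $X$ be the closed span of all of them except $f$. We call an equivalent inner product \textit{diagonal} if this system is orthogonal for it, and we then put
\begin{equation}
\kappa_j:=\|e\|^2/\|a_j\|^2.
\end{equation}
Let $\mu_j:=\frac12(1+\ln j)^{-1/24}$. This sequence decreases to zero, $\mu_j\leq1/2$, and
\begin{equation}
\sum_{j=1}^\infty\mu_j^{24}/j=\infty.\label{eq:mu}
\end{equation}
The parameters of the construction are intervals $I_j=[\ell_j^-,\ell_j^+]$ with $0\leq\ell_j^-\leq\ell_j^+\leq1/\mu_j$.

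Define a polygonal path $p:[3,\infty)\rightarrow X$ by $p(3):=0$ and by requiring that its velocity on $(3j+\nu-1,3j+\nu)$, for $j\geq1$ and $\nu=1,2,3$, be $\xi_j^\nu$, where
\begin{equation}
\xi_j^1:=\mu_j^4(e+a_j+b_j),\qquad\xi_j^2:=b_j+c_j-\mu_j^4e,\qquad\xi_j^3:=c_j.\label{eq:edges}
\end{equation}
Thus
\begin{equation}
p(3j)=\sum_{i<j}\left(\mu_i^4a_i+(1+\mu_i^4)b_i+2c_i\right),\label{eq:base}
\end{equation}
and $5(j-1)\leq\|p(3j)\|_0^2\leq6(j-1)$. All coordinates of $p(s)$ lie in $[0,2]$, and its $e$-coordinate vanishes for $s\in[3j+2,3j+3]$. We also use the \textit{test vectors}
\begin{equation}
h_j^-:=\mu_j^2(e-\ell_j^-a_j),\qquad h_j^+:=\mu_j^2(\ell_j^+a_j-e).
\end{equation}
They satisfy $\|h_j^\pm\|_0\leq1$. For a diagonal inner product,
\begin{equation}
\ip{\xi_j^1}{h_j^-}=\mu_j^6\|a_j\|^2(\kappa_j-\ell_j^-),\qquad\ip{\xi_j^1}{h_j^+}=\mu_j^6\|a_j\|^2(\ell_j^+-\kappa_j).\label{eq:test}
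\end{equation}

We introduce three kinds of \textit{generators}, each generator carrying a real \textit{label}:

(G1) the point $p(s)$, with label $s$, for every $s\geq3$;

(G2) the points $p(3j+1)+h_j^-$ and $p(3j+1)+h_j^+$, with label $3j+1$;

(G3) the vectors $\pm a_j$ and $\pm b_j$, with label $3j$, and $\pm c_j$, with label $3j+1$.

\noindent Let $K(s)$ be the closed convex cone generated by all generators whose label is at least $s$. Let $F(s)\subseteq K(s)$ be the closed span of those among them that are of kind (G3). Observe that every generator of kind (G1) or (G2) with label at least $3j$ has the form
\begin{equation}
p(3j)+\beta e+u,\text{ where }|\beta|\leq2\mu_j^2\text{ and }u\in F(3j).\label{eq:future}
\end{equation}

Divide each interval $[l,l+1]$, $l=3,4,\dots$, into $l^2$ equal parts, and let $3=s_1<s_2<\cdots$ be the division points. Then $\sum_n(s_{n+1}-s_n)^2<\infty$. We set $K_n:=K(s_n)$ and define the sets $C_i$ by (\ref{eq:g}) and (\ref{eq:sets}).

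These sets satisfy $C=\{0\}$. Indeed, by (\ref{eq:future}), a point $x\in K(3j)$ equals $\alpha p(3j)+\beta e$ modulo $F(3j)$, where $|\beta|\leq\alpha$ and $\alpha\|p(3j)\|_0\leq\|x\|_0$. If $x$ belongs to all the cones, then letting $j\rightarrow\infty$ shows that each coordinate of $x$ is zero.

\begin{proposition}
\label{prop:criterion}Consider these sets and a diagonal inner product.

(i) If $\kappa_j\in I_j$ for all large $j$, then the family is of divergent type.

(ii) If the distance from $\kappa_j$ to $I_j$ is at least $\mu_j$ for all large $j$, then the family is of convergent type.
\end{proposition}

Each part of the proposition rests on one geometric lemma.

\begin{lemma}
\label{lem:curve}Under the assumption of Proposition \ref{prop:criterion}(i), the curve $y(s):=p(s)/\|p(s)\|$ satisfies $\ip{y'(s)}{u}\geq0$ for all sufficiently large non-integer $s$ and all $u\in K(s)$.
\end{lemma}

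\begin{proof}
Let $s\in(3j+\nu-1,3j+\nu)$, and abbreviate $p:=p(s)$ and $\xi:=\xi_j^\nu$. Then $\|p\|^3\ip{y'(s)}{u}=\Phi(u)$, where
\[
\Phi(u):=\|p\|^2\ip{\xi}{u}-\ip{\xi}{p}\ip{p}{u}.
\]
We must show that $\Phi\geq0$ on the generators with label at least $s$. Clearly $\Phi(p)=0$, and $\Phi(\xi)\geq0$ by the Cauchy--Schwarz inequality. Also, $\Phi$ vanishes on $F(s)$, which is orthogonal to $p$ and to $\xi$.

By (\ref{eq:future}), applied with $j+1$ in place of $j$, each remaining generator is the sum of $p$, a nonnegative multiple of $\xi$, an element of $F(s)$, and a nonnegative combination of the following vectors, in which $\beta$ ranges over $[-2\mu_j^2,2\mu_j^2]$:
\[
\begin{array}{ll}
h_j^-,\quad h_j^+,\quad\xi_j^2+\beta e&\text{if }\nu=1,\\[2pt]
c_j+\beta e&\text{if }\nu=2,\\[2pt]
\beta e&\text{if }\nu=3.
\end{array}
\]
(For $\nu=1$ we used that $\xi_j^3=c_j\in F(s)$.) It suffices to check $\Phi(u)\geq0$ for the vectors $u$ in this list. They are all orthogonal to $p(3j)$, and so is $\xi$.

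If $\nu=1$, then $p-p(3j)$ is a multiple of $\xi$, whence $\Phi(u)=\|p(3j)\|^2\ip{\xi}{u}$. This is nonnegative for $u=h_j^\pm$, by (\ref{eq:test}) and because $\kappa_j\in I_j$. Furthermore, for large $j$,
\[
\ip{\xi}{\xi_j^2+\beta e}=\mu_j^4\left(\|b_j\|^2+(\beta-\mu_j^4)\|e\|^2\right)>0.
\]

If $\nu=2$, then
\[
\Phi(c_j+\beta e)=\|p\|^2\left(\|c_j\|^2-\mu_j^4\beta\|e\|^2\right)+O(1),
\]
since $p-p(3j)$ is bounded. This is positive for large $j$, because $\|p\|\rightarrow\infty$.

If $\nu=3$, then both $p$ and $\xi$ are orthogonal to $e$, and so $\Phi(\beta e)=0$.
\end{proof}

The second lemma concerns the two ends of the edge $\xi_j^1$. After either of these points, the cone leaves little freedom to a vector that has a small coordinate along one specified basis vector.

\begin{lemma}
\label{lem:pin}Let either $s=3j$ and $\varphi=b_j$, or $s=3j+1$ and $\varphi=c_j$. If $s'>s$, then
\begin{equation}
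d_0\big(u,\ \mathbb{R}_+p(s)+F(s)\big)\leq\mu_j^{-4}\ip{u}{\varphi}_0\text{ for all }u\in K(s').\label{eq:pin}
\end{equation}
\end{lemma}

\begin{proof}
The left-hand side is continuous and sublinear in $u$, and the right-hand side is linear. Hence it is enough to consider generators $u$ with label greater than $s$. For those of kind (G3) both sides vanish.

Let $s=3j$. By (\ref{eq:future}), the left-hand side is at most $|\ip{u}{e}_0|\leq1$. For $u=p(3j)+\theta\xi_j^1$, $0<\theta\leq1$, we have $\ip{u}{e}_0=\ip{u}{b_j}_0$. All other generators of kinds (G1) and (G2) have $\ip{u}{b_j}_0\geq\mu_j^4$. In both cases (\ref{eq:pin}) holds.

Let $s=3j+1$. For $u=p(s)+\theta\xi_j^2$, $0<\theta\leq1$, the left-hand side is at most $2\theta$, while $\ip{u}{c_j}_0=\theta$. For every later generator of kind (G1) or (G2), the vector $u-p(s)$ equals $b_j+(\beta-\mu_j^4)e$ modulo $F(s)$, with $|\beta|\leq2\mu_j^2$. Thus the left-hand side is at most $2$, while $\ip{u}{c_j}_0\geq1$. Since $2\leq\mu_j^{-4}$, the lemma follows.
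\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:criterion}]
(i) For large $n$ put $y_n:=y(s_n)\in K_n$. Integrating the inequality of Lemma \ref{lem:curve} over $[s_n,s_{n+1}]$ gives (\ref{eq:dual}). The curve $y$ is Lipschitz for large $s$, so $\sum_n\|y_{n+1}-y_n\|^2<\infty$. The coordinates of $p(s)$ are bounded while $\|p(s)\|\rightarrow\infty$, so $y_n\rightarrow0$ weakly.

Given $\Delta$ and $\bar q$, choose $N$ so large that the right-hand side of (\ref{eq:follow}) is at most $1/64$. Let $\{\tilde x^k\}_{k=0}^\infty$ be a DSAP sequence with a schedule in $\mathcal{M}_\ast(\Delta,\bar q)$ and with $\|\tilde x^0-y_N\|\leq1/4$. Apply Lemma \ref{lem:follow} to the sequence that has the same schedule and starts at $y_N$. By nonexpansiveness,
\[
\|\tilde x^{k_n}-y_n\|\leq1/4+1/8=3/8\text{ for all }n\geq N.
\]
A norm limit $x^\ast$ of $\{\tilde x^k\}$ would satisfy $\|x^\ast\|\geq5/8$, because $\|y_n\|=1$. It would also satisfy $\|x^\ast\|\leq3/8$, because $y_n\rightarrow0$ weakly. Hence there is no such limit.

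(ii) We first prove that every unperturbed DSAP sequence tends to zero. All its terms after the initial one lie in $Y:=X+\mathbb{R}f$, and projections onto cones are positively homogeneous. We may therefore assume that $x^0\in Y$ and $\|x^0\|\leq1$. Suppose, to the contrary, that $\|x^k\|$ decreases to some $\gamma>0$. The constants implied by $O(\cdot)$ below may depend on $\Delta$, $\bar q$, $\Lambda$ and $\gamma$, but not on $j$.

Let $z_n$ be as in Lemma \ref{lem:chain}, and let $\Pi_s$ be the coordinate projection of $Y$ onto $F(s)$. It is orthogonal for both inner products. We claim that
\begin{equation}
\|\Pi_{s_n}(z_n-x^0)\|=O(2^{-n}).\label{eq:frozen}
\end{equation}
Indeed, if $y\in F(s_n)\subseteq K_n$ and $\|y\|=2^n$, then (\ref{eq:fejer}), with $k=0$ and $l=k_n$, gives $2\ip{x^0-z_n}{y}\leq1+L$. Taking the supremum over these $y$ proves the claim.

For $j\geq1$ define $n$ and $n'$ by $s_n=3j$ and $s_{n'}=3j+1$, so that $j\leq n<n'$. Put $u_j:=\Pi_{3j+3}(x^0)$ and
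\[
\sigma_j:=2^{-j}+\|\Pi_{3j}(x^0)-u_j\|+d(z_n,K_{n+1})+d(z_{n'},K_{n'+1}).
\]
Then $u_j\rightarrow0$. The vectors $\Pi_{3j}(x^0)-u_j$ are mutually orthogonal components of $x^0$, so (\ref{eq:gaps}) implies that $\sum_j\sigma_j^2<\infty$.

By (\ref{eq:frozen}) we have $\|\Pi_{3j}(z_n)-u_j\|=O(\sigma_j)$, and in particular $\ip{z_n}{b_j}_0=O(\sigma_j)$. The point of $K_{n+1}$ nearest to $z_n$ is within $\sigma_j$ of $z_n$. Applying Lemma \ref{lem:pin} to that point, we find that the distance from $z_n$ to $\mathbb{R}_+p(3j)+F(3j)$ is $O(\mu_j^{-4}\sigma_j)$. Since $p(3j)$ is orthogonal to $F(3j)$, there is an $\alpha_j\geq0$ such that
\begin{equation}
z_n=u_j+\alpha_jp(3j)+O(\mu_j^{-4}\sigma_j).\label{eq:pin1}
\end{equation}
The same argument, with $3j+1$ and $c_j$ in place of $3j$ and $b_j$, gives an $\alpha_j'\geq0$ such that
\begin{equation}
z_{n'}=u_j+\alpha_j'p(3j+1)+O(\mu_j^{-4}\sigma_j).\label{eq:pin2}
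\end{equation}

In view of (\ref{eq:mu}), there are infinitely many $j$ with $\sigma_j\leq\mu_j^{12}j^{-1/2}$. From now on we consider only large $j$ with this property. By (\ref{eq:pin1}), $\alpha_j\|p(3j)\|\rightarrow\gamma$, so $\alpha_j$ is bounded above and below by positive multiples of $j^{-1/2}$. Consequently $2^{-n'}$ and the error terms in (\ref{eq:pin1}) and (\ref{eq:pin2}) are all $O(\alpha_j\mu_j^8)$.

Write $\xi:=\xi_j^1$ and $p:=p(3j+1)=p(3j)+\xi$. By the assumption of part (ii) and by (\ref{eq:test}), one of the test vectors $h\in\{h_j^-,h_j^+\}$ satisfies
\begin{equation}
\ip{\xi}{h}\leq-\mu_j^7\|a_j\|^2.\label{eq:fail}
\end{equation}
The point $y:=u_j+\alpha_j(p+h)$ belongs to $K_{n'}$, and $\|y\|=O(1)$. Hence (\ref{eq:fejer}) gives $\|z_{n'}-y\|\leq\|z_n-y\|+O(2^{-n'})$. On the other hand,
\begin{align*}
z_n-y&=-\alpha_j(\xi+h)+O(\alpha_j\mu_j^8),\\
z_{n'}-y&=(\alpha_j'-\alpha_j)p-\alpha_jh+O(\alpha_j\mu_j^8).
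\end{align*}
Dividing by $\alpha_j$ we obtain $d(h,\mathbb{R}p)\leq\|\xi+h\|+O(\mu_j^8)$. Since $\|\xi+h\|=O(1)$, squaring yields
\begin{equation}
\|h\|^2-\frac{\ip{h}{p}^2}{\|p\|^2}\leq\|h\|^2+2\ip{\xi}{h}+\|\xi\|^2+O(\mu_j^8).\label{eq:last}
\end{equation}
Now $\|\xi\|=O(\mu_j^4)$, $\|p\|\rightarrow\infty$, and $\ip{h}{p}=\ip{h}{\xi}=O(\mu_j^4)$ by (\ref{eq:base}). Thus (\ref{eq:fail}) and (\ref{eq:last}) imply that $\mu_j^7\|a_j\|^2=O(\mu_j^8)$. This is impossible, because $\mu_j\rightarrow0$ and $\|a_j\|\geq\Lambda^{-1}$. Hence every DSAP sequence tends to zero.

Perturbations are handled as in \cite{brz08}. Let $\{x^k\}$ satisfy (\ref{eq:perturbed}), and compare it with the DSAP sequence that starts at $x^N$ and uses the schedule $\{(\Omega_k,w_k)\}_{k\geq N}$. The latter tends to zero, so nonexpansiveness gives $\limsup_k\|x^k\|\leq\sum_{k\geq N}\beta_k\|v^k\|$. Letting $N\rightarrow\infty$ finishes the proof.
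\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By polarization, the ratio $R(x):=\|x\|^2/\|x\|_0^2$ is not constant on $H\setminus\{0\}$. Choose $\|\cdot\|_0$-unit vectors $e'$ and $e''$ with $R(e')\neq R(e'')$. Next, choose $\|\cdot\|_0$-unit vectors $f_1,f_2,\dots$ recursively, each of them orthogonal in both inner products to $e'$, to $e''$ and to all its predecessors. This is possible because every step imposes only finitely many linear conditions. After passing to a subsequence, $R(f_n)$ converges to some $R_\infty>0$. Let $e$ be one of the vectors $e',e''$ for which $R(e)\neq R_\infty$.

Rename $f_1,f_2,\dots$ as $f,a_1,b_1,c_1,a_2,\dots$, and carry out the construction with $I_j=\{1\}$ for all $j$. Both inner products are diagonal. For $\ip{\cdot}{\cdot}_0$ we have $\kappa_j=1$. For $\ip{\cdot}{\cdot}$ we have $\kappa_j\rightarrow R(e)/R_\infty\neq1$. The theorem now follows from Proposition \ref{prop:criterion}.
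\end{proof}

The theorem can be restated without changing the inner product.

\begin{corollary}
\label{cor:iso}Let $H$ be infinite-dimensional, let $m\geq2$, and let $S$ be a bounded invertible linear operator on $H$ which is not a multiple of an isometry. There are closed convex cones $C_1,\dots,C_m$ such that, for $\ip{\cdot}{\cdot}_0$, the family $\{C_i\}_{i=1}^m$ is of divergent type and the family $\{S(C_i)\}_{i=1}^m$ is of convergent type. In particular, no condition on the sets that is invariant under linear automorphisms of $H$ is both necessary and sufficient for the norm convergence of a DSAP method from all starting points.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} to $\ip{x}{y}:=\ip{Sx}{Sy}_0$. The operator $S$ is an isometry from $(H,\|\cdot\|)$ onto $(H,\|\cdot\|_0)$, and so it maps the DSAP sequences of one problem, perturbed or not, onto those of the other.
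\end{proof}

\section{Sensitivity to perturbations of the inner product\label{sect:perturb}}

Fix $m\geq2$ and a vector $e\in H$ with $\|e\|_0=1$. For $\kappa>0$ define
\begin{equation}
\ip{x}{y}_\kappa:=\ip{x}{y}_0+(\kappa-1)\ip{x}{e}_0\ip{y}{e}_0.\label{eq:rankone}
\end{equation}
This inner product gives the weight $\kappa$ to one coordinate, and $\kappa=1$ is the original inner product. Under the hypothesis of \cite{cz13} such a change is harmless.

\begin{proposition}
\label{prop:cont}Assume Condition \ref{cond:reg}, and fix a schedule and a starting point. Then the limit of the DSAP sequence computed in $\ip{\cdot}{\cdot}_\kappa$ is a continuous function of $\kappa$.
\end{proposition}

\begin{proof}
Let $u$ and $u'$ be the projections of $x$ onto $C_i$ for the parameters $\kappa$ and $\kappa'$. Their variational inequalities give
\begin{align*}
\|u'-u\|_{\kappa'}^2&\leq\ip{x-u}{u'-u}_{\kappa'}-\ip{x-u}{u'-u}_\kappa\\
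&\leq|\kappa'-\kappa|\,\|x-u\|_0\|u'-u\|_0.
\end{align*}
Together with nonexpansiveness, this shows that each iterate is continuous in $\kappa$. When $\kappa$ ranges over a compact subset of $(0,\infty)$, a single function $\delta$ serves in Condition \ref{cond:reg}. By Theorem \ref{thm:cz} the iterates then converge uniformly in $\kappa$.
\end{proof}

Without regularity the picture is entirely different.

\begin{theorem}
\label{thm:rank}Let $H$ be infinite-dimensional, and let $J\subseteq(0,\infty)$ be a nonempty interval, which may be a single point and need not be closed or bounded. There are closed convex cones $C_1,\dots,C_m$ with $C=\{0\}$ that form a family of divergent type for $\ip{\cdot}{\cdot}_\kappa$ when $\kappa\in J$, and of convergent type when $\kappa\notin J$.
\end{theorem}

\begin{proof}
Extend $e$ to an orthonormal system as in Section \ref{sect:cones}. Every inner product (\ref{eq:rankone}) is diagonal, with $\kappa_j=\kappa$ for all $j$. Let $A:=\inf J$ and $B:=\sup J$, and put
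\[
\ell_j^-: =\begin{cases}A,&A\in J,\\A+\mu_j,&A\notin J,\end{cases}\qquad
\ell_j^+:=\begin{cases}B,&B\in J,\\B-\mu_j,&B\notin J,\ B<\infty,\\1/\mu_j,&B=\infty.\end{cases}
\]
For all but finitely many $j$ we have $0\leq\ell_j^-\leq\ell_j^+\leq1/\mu_j$; for the exceptional $j$ take $I_j=\{1\}$ instead. Each $\kappa\in J$ lies in $I_j$ for all large $j$. Each $\kappa\notin J$ is at distance at least $\mu_j$ from $I_j$ for all large $j$. Proposition \ref{prop:criterion} applies.
\end{proof}

The two examples announced in the introduction correspond to $J=\{1\}$ and $J=(1,\infty)$. If infinitely many coordinates are rescaled together, then intervals can be replaced by their countable unions.

\begin{corollary}
\label{cor:unions}Let $Q$ be an orthogonal projection of $H$ whose range and kernel are infinite-dimensional, and let $J\subseteq(0,\infty)$ be a nonempty countable union of intervals. There are closed convex cones $C_1,\dots,C_m$ that form, for the inner product $\ip{x}{y}_0+(\kappa-1)\ip{Qx}{y}_0$, a family of divergent type when $\kappa\in J$ and of convergent type when $\kappa\notin J$. For instance, convergence may hold only for $\kappa=1$, or exactly for the irrational $\kappa>0$.
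\end{corollary}

\begin{proof}
Write $J=\cup_{l\geq1}J_l$ with nonempty intervals $J_l$. Choose orthonormal vectors $e_l$ in the range of $Q$ and mutually orthogonal, closed, infinite-dimensional subspaces $G_l$ of its kernel. The spaces $H_l:=\mathbb{R}e_l+G_l$ are mutually orthogonal for every $\kappa$, and on $H_l$ the inner product has the form (\ref{eq:rankone}).

Let $C_i^l\subseteq H_l$ be the cones given by Theorem \ref{thm:rank} for $J_l$, and let $C_i$ be their Hilbert direct sum over $l$. The projections onto $C_i$ act componentwise, and all iterates after the initial one lie in the direct sum of the $H_l$. If $\kappa\in J_l$, then the divergence of the $l$-th component shows that the family is of divergent type. If $\kappa\notin J$, then the norm of each component of a DSAP sequence decreases to zero, and the sequence tends to zero by dominated convergence. Perturbations are treated as at the end of the proof of Proposition \ref{prop:criterion}.
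\end{proof}

In finite dimensions Condition \ref{cond:reg} is automatic, and Proposition \ref{prop:cont} always applies. The last result shows that the continuity asserted there has no modulus that is independent of the dimension and of the sets, even for cones and unit starting points.

\begin{corollary}
\label{cor:finite}Fix a schedule, a positive $\kappa\neq1$ and $\varepsilon>0$. There are a finite-dimensional Euclidean space, closed convex cones $C_1,\dots,C_m$ in it, and unit vectors $e$ and $x^0$ with the following property. The DSAP sequence that starts at $x^0$ has a limit of Euclidean norm at least $1-\varepsilon$ when it is computed in the Euclidean inner product, and at most $\varepsilon$ when it is computed in $\ip{\cdot}{\cdot}_\kappa$.
\end{corollary}

\begin{proof}
Take the cones $K_n$ constructed for $J=\{1\}$, and the points $y_n$ from the proof of Proposition \ref{prop:criterion}(i) for $\ip{\cdot}{\cdot}_0$. Choose $N$ so large that Lemma \ref{lem:follow} applies and the right-hand side of (\ref{eq:follow}) is at most $\varepsilon^2$. Let $x^0:=y_N$. For $M\geq N$, let $C_i^M$ be the sets (\ref{eq:sets}) built from the cones $K_{\min\{n,M\}}$, $n\geq1$.

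If $3j\geq s_M$, then each $C_i^M$ is invariant under translation by $F(3j)$. In both inner products, the orthogonal complement of $F(3j)$ in $X+\mathbb{R}f$ is the finite-dimensional space
\[
W:=\operatorname{span}\{f,e,a_i,b_i,c_i\mid i<j\},
\]
and it contains $x^0$. The two DSAP sequences for $\{C_i^M\}$ therefore stay in $W$ and are the DSAP sequences for $\{C_i^M\cap W\}$. They converge by Theorem \ref{thm:cz}.

For $\ip{\cdot}{\cdot}_0$, apply Lemma \ref{lem:follow} to the points $y_{\min\{n,M\}}$. Since $L$ does not depend on the cones, the limit lies within $\varepsilon$ of the unit vector $y_M$, for every $M\geq N$.

For $\ip{\cdot}{\cdot}_\kappa$, Theorem \ref{thm:rank} provides a $k$ such that the $k$-th iterate for the original sets satisfies $\|x^k\|_\kappa<\varepsilon\min\{1,\kappa^{1/2}\}$. As $M\rightarrow\infty$ the closed convex sets $C_2^M$ decrease to $C_2$, so the projections onto them converge pointwise to the projection onto $C_2$. Hence, for large $M$, the $k$-th iterate for the sets $C_i^M$ obeys the same bound. The $\kappa$-norms of the later iterates do not increase, and so the limit has Euclidean norm at most $\varepsilon$.
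\end{proof}

We close with a remark on superiorization, the application that motivated the resilience theorem of \cite{cz13}. That methodology starts from a feasibility-seeking method whose convergence survives bounded perturbations. If this property is obtained from bounded regularity, then it persists when the variables are rescaled. Theorem \ref{thm:rank} shows that the property by itself gives no such assurance. All DSAP methods may converge in norm under all bounded perturbations, and yet every one of them may fail after an arbitrarily small change in the scale of one variable. We do not know which sets $J$ other than intervals can occur in that theorem.

\end{document}
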